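# Limits of nonlinear average tracking in distributed Nash equilibrium seeking over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient play with linear average tracking converges exponentially in strongly monotone aggregative games over weight-balanced digraphs, provided that its parameters are tuned to the game. We ask whether a nonlinear tracker can remove this proviso. The trackers considered keep one state per player, exchange only current estimates and conserve their sum. They may be discontinuous. Call a tracker universal if, at a fixed step size, it globally stabilizes the Nash equilibrium of every such game whose local contributions to the aggregate obey a common speed bound. Among trackers that are nondecreasing in the neighbors' estimates, a universal one exists if and only if the two-way links alone connect the network. Among trackers that use only differences of estimates, monotone or not, a universal one requires a two-way link or a transitive triangle. On circulant digraphs of prime order this condition is also sufficient, by an explicit construction.

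## 1 Introduction

In an aggregative game, a player's cost depends on the other players only through an average. When the players communicate over a graph, none of them knows this average. Distributed Nash equilibrium seeking therefore usually couples gradient play with a tracker that estimates it [2].

Two kinds of continuous-time trackers are common. The signum tracker of Chen, Cao and Ren [3], applied to aggregative games in [4], works on undirected graphs. It recovers the average of signals with bounded speed exactly after a finite time, and the players then act as if they had full information. Liang, Yi, Hong and Peng [1] passed to a linear tracker in order to treat weight-balanced digraphs, and proved exponential convergence under local constraints. The price is a condition that ties the step size and the tracking gain to the constants of the game.

Other algorithms for directed graphs also restrict their parameters [5–7], while adaptive gains avoid tuning on undirected graphs [8]. On digraphs, finite-time agreement is possible when the agreed value need not be the average [9], and the error in tracking an average can be made small [10, 11]. We know of no result that decides whether one-way links force the price paid in [1], or whether a better nonlinearity would avoid it.

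We study this question for trackers with the same architecture as in [1]: each player has one tracking state, sends its current estimate, and the updates sum to zero. A tracker is *universal* if, at a fixed step size, it globally stabilizes every strongly monotone game that meets the Lipschitz and boundedness assumptions of Section 3. We prove the following.

- **Order-preserving trackers**, which are nondecreasing in the neighbors' estimates, can be universal exactly when the two-way links connect the network (Theorem 4). The same condition characterizes exact tracking. If it fails, every such tracker is unstable on a quadratic game with an absolute bound on its condition number (Theorem 3). The reason is an automatic regularity property: the net flow across a cut without two-way links is Lipschitz at almost every consensus point, even if the tracker is discontinuous (Theorem 2).

- **Relative trackers**, which use only differences of estimates, are neither exact nor universal on a graph without two-way links and transitive triangles (Theorem 5). On a directed cycle with at least three players, the linear tracker of [1] is the only relative tracker.

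- On circulant digraphs of prime order, this second obstruction is the only one (Theorem 6). We construct a relative tracker that is exact and universal whenever it is absent. In particular, exact tracking is possible on some graphs with no two-way link.

The sufficiency half of Theorem 4 combines known arguments from [3, 4] and Fukushima [12]. The other borrowed tools are the Möbius expansion of local interactions, as in [13], an inequality in the spirit of Crandall and Tartar [14], and Utkin's hierarchy of sliding modes [15].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the constructions and the lower bounds. Section 5 works out an example, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the projection onto a closed convex set $\Omega$. Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. For $T\subseteq\mathcal V$, let $\mathbf 1_T$ be the indicator vector of $T$, and let $\mathbf 1=\mathbf 1_{\mathcal V}$. We set $\operatorname{sgn}0=0$.

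For a locally bounded Borel map $h$, solutions of $\dot z=h(z)$ are Filippov solutions, that is, solutions of $\dot z\in\mathcal F[h](z)$ [16]. Differential relations along them hold almost everywhere. If $a(z)^Th(z)\le b(z)$ on an open set, with $a$ and $b$ continuous, then $a(z)^Tv\le b(z)$ on that set for every $v\in\mathcal F[h](z)$. We use this fact without further mention.

**Lemma 1.** *Suppose that $h$ has constant distributional divergence $\delta$, and that all solutions starting in a compact set $Z_0$ exist on $[0,t]$. Then the set $Z_t$ of their endpoints is compact, and $\operatorname{vol}Z_t\ge e^{\delta t}\operatorname{vol}Z_0$.*

*Proof.* Let $h^\varepsilon$ be a mollification of $h$ at scale $\varepsilon$. It is smooth and has divergence $\delta$. Also, $h^\varepsilon(z)$ lies in the closed convex hull of the sets $\mathcal F[h](z')$ with $\|z'-z\|\le\varepsilon$.

The compactness and continuous dependence theorems for differential inclusions [16, §§7–8] give two facts. First, $Z_t$ is compact. Second, given $\rho>0$ and a small enough $\varepsilon$, every solution of $\dot z=h^\varepsilon(z)$ from $Z_0$ exists on $[0,t]$ and ends within distance $\rho$ of $Z_t$. By Liouville's formula, the $\rho$-neighborhood of $Z_t$ has volume at least $e^{\delta t}\operatorname{vol}Z_0$. Let $\rho\to0$. ∎

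Let $\mathcal G$ be a digraph on $\mathcal V$, where $j\to i$ means that player $i$ hears player $j$. Put $\mathcal N_i=\{i\}\cup\{j:j\to i\}$ and $\Delta=\max_i|\mathcal N_i|-1$.

A *two-way link* $i\leftrightarrow j$ is a pair with $i\to j$ and $j\to i$. The graph is *reciprocally connected* if its two-way links form a connected graph on $\mathcal V$. Otherwise it has a *one-way cut*: a nonempty proper subset $C\subset\mathcal V$ with no two-way link to its complement. We may take $|C|\le N/2$. A *transitive triangle* consists of distinct players with $j\to i$, $i\to k$ and $j\to k$.

For $\eta\in\mathbb R^N$, let $\eta_{[T]}$ agree with $\eta$ on $T$ and vanish elsewhere. For $\phi:\mathbb R^N\to\mathbb R$ and $S\subseteq\mathcal V$, define
$$D_S\phi(\eta)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\phi(\eta_{[T]}).$$

**Lemma 2.** *We have $\phi=\sum_{S\subseteq\mathcal V}D_S\phi$. If $\phi$ does not depend on $\eta_j$, then $D_S\phi=0$ whenever $j\in S$.*

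*Proof.* The first claim is Möbius inversion. For the second, pair the terms $T$ and $T\cup\{j\}$. ∎

## 3 Problem Formulation

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $\vartheta_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_j\varphi_j(x_j)$. We take $\sigma$ to be scalar. The constructions below extend to vector aggregates coordinate by coordinate. As in [1], put
$$G_i(x_i,\eta_i)=\nabla_{x_i}\vartheta_i(x_i,\eta_i)+\tfrac1N\,\partial_\sigma\vartheta_i(x_i,\eta_i)\,\nabla\varphi_i(x_i).$$
Let $G$ stack these maps, let $F(x)=G(x,\sigma(x)\mathbf 1)$, and let $\Omega=\prod_i\Omega_i$. A game is *admissible* if it satisfies the following assumptions.

**A1**: Each $\Omega_i$ is nonempty, closed and convex.

**A2**: Each $\vartheta_i$ and $\varphi_i$ is differentiable.

**A3**: $F$ is $\mu$-strongly monotone on $\Omega$ for some $\mu>0$.

**A4**: $G$ is $\kappa_1$-Lipschitz in $x\in\Omega$ and $\kappa_2$-Lipschitz in $\eta$, and each $\varphi_i$ is $\kappa_3$-Lipschitz on $\Omega_i$.

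**A5**: $\kappa_3\operatorname{diam}\Omega_i\le1$ for each $i$.

A1–A4 are the assumptions on the game in [1]. They make $F$ Lipschitz and give a unique Nash equilibrium $x^*$, characterized by $F(x^*)^T(z-x^*)\ge0$ for all $z\in\Omega$. A5 supplies the speed bound that an exact tracker needs. Any other common bound can be handled by rescaling the tracker.

For a step size $\alpha>0$, consider
$$
\begin{aligned}
\dot x_i&=P_{\Omega_i}\big(x_i-\alpha G_i(x_i,\eta_i)\big)-x_i, & x_i(0)&\in\Omega_i,\\
\dot\theta_i&=f_i(\eta), & \textstyle\sum_i\theta_i(0)&=0,\\
\eta_i&=\theta_i+\varphi_i(x_i).
\end{aligned}\tag{1}
$$
The strategies remain in $\Omega$. Hence, by A5, each signal $\varphi_i(x_i(t))$ is $1$-Lipschitz in $t$.

The algorithm of [1] is (1) with $\theta(0)=0$ and $f(\eta)=-\beta L\eta$, where $L$ is the Laplacian of a strongly connected weight-balanced digraph. It converges exponentially if
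$$0<\alpha<\frac{2\mu\beta\lambda_2-4\kappa_2\kappa_3}{\kappa^2\beta\lambda_2+2\mu\kappa_2\kappa_3},\tag{2}$$
where $\kappa=\kappa_1+\kappa_2\kappa_3$ and $\lambda_2$ is the least positive eigenvalue of $\frac12(L+L^T)$.

**Definition 1.** A *tracker* on $\mathcal G$ is a locally bounded Borel map $f:\mathbb R^N\to\mathbb R^N$ such that:

- $f_i$ depends only on the coordinates in $\mathcal N_i$;
- $\sum_if_i(\eta)=0$ for all $\eta$, and $f(c\mathbf 1)=0$ for all $c\in\mathbb R$.

It is *order-preserving* if $f_i$ is nondecreasing in $\eta_j$ for every $j\ne i$. It is *relative* if $f(\eta+c\mathbf 1)=f(\eta)$ for all $\eta$ and $c$. Its *effort* is $M=\sup\{|f_i(\eta)|:i\in\mathcal V,\ \eta\in[0,1]^N\}$.

The zero-sum condition keeps the average of the estimates equal to $\sigma(x)$. A tracker may be designed with full knowledge of the graph, and its terms may involve many neighbors at once. The linear and signum trackers are both order-preserving and relative.

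A tracker can also be driven by external signals $r_i(t)$, through $\dot\theta=f(\eta)$ with $\eta=\theta+r$ and $\sum_i\theta_i(0)=0$. The tracking error is then $y=\eta-(\frac1N\sum_ir_i)\mathbf 1$.

**Definition 2.** A tracker is *exact* if there is $\tau>0$ such that, for all $1$-Lipschitz signals $r_i$, every solution exists for all $t\ge0$ and has $y(t)=0$ for $t\ge\tau\|y(0)\|$.

It is *universal* for the step size $\alpha$ if, for every admissible game, the point $(x,\eta)=(x^*,\sigma(x^*)\mathbf 1)$ is globally asymptotically stable for (1), within the invariant set $\{x\in\Omega,\ \sum_i\eta_i=N\sigma(x)\}$.

A universal tracker makes condition (2) unnecessary. Our aim is to find out which graphs have one.

## 4 Main Results

We give two constructions first, and then the lower bounds that delimit them.

### 4.1 Algorithms

On a reciprocally connected graph, use the signum tracker of [3] on the two-way links:
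$$f_i(\eta)=(N+1)\sum_{j:\,j\leftrightarrow i}\operatorname{sgn}(\eta_j-\eta_i).\tag{3}$$

The second construction needs no two-way link. A *relay ordering* is a numbering of the players, together with a *guide* $g(k)\in\mathcal N_k\setminus\{k\}$ for each $k<N$, such that:

- $\{k,g(k)\}\subseteq\mathcal N_{k+1}$ for each $k<N$;
- iterating $g$ from any player leads to player $N$.

Player $k$ moves toward its guide. Player $k+1$ can compute this move and subtracts it from its own update. Precisely, let $u_0=u_N=0$ and
$$f_k=u_k-u_{k-1},\qquad u_k=\beta_k\operatorname{sgn}(\eta_{g(k)}-\eta_k)\quad(1\le k<N),\tag{4}$$
with $\beta_N=0$ and $\beta_k=4N^2(\beta_{k+1}+1)$. Both (3) and (4) are bounded relative trackers, and (3) is order-preserving.

**Theorem 1.** *Tracker (3) is exact on every reciprocally connected graph, and tracker (4) is exact on every graph with a relay ordering. Every bounded exact tracker is universal for every $\alpha>0$, and gives*
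$$\|x(t)-x^*\|=O\big(e^{-\min\{1/2,\,\alpha\mu\}t}\big).$$

*Proof.* **Tracker (3).** Let $o=\max_i\eta_i-\min_i\eta_i$. Since $y$ has zero sum, $|y_i|\le o$ for all $i$. Summing over the two-way links and using their connectedness gives
$$y^T\dot y\le-(N+1)\sum_{i\leftrightarrow j}|\eta_i-\eta_j|+\sum_i|y_i|\le-o\le-\|y\|/\sqrt N .$$
Thus (3) is exact with $\tau=\sqrt N$.

**Tracker (4).** Put $e_k=\eta_{g(k)}-\eta_k$. Along a solution, write $u_k=\sum_{j\le k}\dot\theta_j$. Then $|u_k|\le\beta_k$, and $u_k=\beta_k\operatorname{sgn}e_k$ whenever $e_k\ne0$.

Let $t_0=0$, and suppose inductively that $e_j=0$ on $[t_{k-1},\infty)$ for all $j<k$. Let $\pi(j)$ be the first of $j,g(j),g(g(j)),\dots$ that is at least $k$. Then $\eta_j=\eta_{\pi(j)}$ on this interval. Moreover $\pi(g(k))>k$, since $g$ has no cycle.

Put $\omega=\beta_{k+1}+1$. For $l>k$, the velocity $\dot\eta_l$ is within $2\omega$ of $-u_k$ if $l=k+1$, and within $2\omega$ of $0$ otherwise. Let $m_l$ count the players $j\le k$ with $\pi(j)=l$, so that $1\le m_k\le N$. Differentiating $\sum_{j\le k}\eta_j=\sum_{l\ge k}m_l\eta_l$ gives
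$$m_k\dot\eta_k=(1+m_{k+1})u_k+\epsilon,\qquad|\epsilon|\le k+2(k-1)\omega .$$
Consequently
$$\dot e_k=\dot\eta_{\pi(g(k))}-\dot\eta_k=-\rho_ku_k+\epsilon',\qquad\rho_k\ge1/N,\quad|\epsilon'|\le3N\omega .$$
While $e_k\ne0$, we obtain $\frac d{dt}|e_k|\le-4N\omega+3N\omega\le-1$. Hence $e_k=0$ from time $t_k=t_{k-1}+|e_k(t_{k-1})|$ on.

At all times $|\dot e_k|\le4\beta_1+2$, so $t_k\le(4\beta_1+3)t_{k-1}+2\|y(0)\|$. Therefore $t_{N-1}\le\tau\|y(0)\|$ for a constant $\tau$. After that time all estimates agree, and $y=0$.

**Universality.** From time $\tau\|y(0)\|$ on, (1) reduces to $\dot x=d$, where $d=P_\Omega(x-\alpha F(x))-x$. Consider Fukushima's gap function [12],
$$\Psi(x)=\max_{z\in\Omega}\Big\{F(x)^T(x-z)-\frac{\|x-z\|^2}{2\alpha}\Big\}=-F(x)^Td-\frac{\|d\|^2}{2\alpha}.$$
It is continuous and vanishes at $x^*$. The projection inequality gives $\Psi\ge\|d\|^2/(2\alpha)$ on $\Omega$. Taking $z=x+s(x^*-x)$ with $s=\min\{1,\alpha\mu\}$ gives $\Psi(x)\ge\frac12s\mu\|x-x^*\|^2$.

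The map $t\mapsto F(x(t))$ is Lipschitz, and A3 implies $d^T\frac d{dt}F(x)\ge\mu\|d\|^2$. By the envelope theorem,
$$\dot\Psi=\Big(F(x)+\frac d\alpha\Big)^Td-d^T\frac d{dt}F(x)\le-\Psi+\Big(\frac1{2\alpha}-\mu\Big)\|d\|^2\le-\min\{1,2\alpha\mu\}\Psi .$$
This proves convergence at the stated rate. Before time $\tau\|y(0)\|$ all velocities are bounded, so the state moves by $O(\|y(0)\|)$. Lyapunov stability follows. ∎

### 4.2 Analysis of order-preserving trackers

Tracker (3) jumps at every consensus point. The next theorem shows that no order-preserving tracker can produce such a jump in the net flow across a one-way cut.

**Theorem 2.** *Let $f$ be an order-preserving tracker. There is a nondecreasing function $\Gamma:\mathbb R\to\mathbb R$, bounded if $f$ is bounded, such that $\Gamma(1)-\Gamma(0)\le N3^\Delta M$ and*
$$\Big|\sum_{i\in C}f_i(\eta)\Big|\le\Gamma(\max_i\eta_i)-\Gamma(\min_i\eta_i)\tag{5}$$
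*for every one-way cut $C$ and every $\eta$. Consequently, for almost every $c\in\mathbb R$, there are $K,\rho>0$ such that*
$$|\mathbf 1_C^Tv|\le K\|\eta-c\mathbf 1\|\quad\text{whenever }\|\eta-c\mathbf 1\|<\rho\text{ and }v\in\mathcal F[f](\eta).\tag{6}$$
*For any prescribed $K>2N3^\Delta M$, (6) holds for some $c\in(0,1)$ and $\rho>0$.*

*Proof.* For $S\subseteq\mathcal V$, let $O_S=\{k:S\subseteq\mathcal N_k\}$ be the set of players who observe all of $S$. Let $\Phi=\sum_{i\in C}f_i$. Lemma 2 and the zero-sum condition give two expressions for the same term:
$$D_S\Phi=\sum_{k\in O_S\cap C}D_Sf_k=-\sum_{k\in O_S\setminus C}D_Sf_k.\tag{7}$$

Any two members of $O_S\cap S$ hear each other. So $O_S\cap S$ lies entirely on one side of the cut. For each $S$, choose the expression in (7) that belongs to the other side, or either one if $O_S\cap S$ is empty. Every index $k$ in the chosen expression satisfies $k\notin S$. Summing over $S$ yields
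$$\Phi(\eta)=\sum_k\ \sum_{T\subseteq S\subseteq\mathcal N_k\setminus\{k\}}\epsilon_{k,S,T}\,f_k(\eta_{[T]}),\qquad\epsilon_{k,S,T}\in\{0,1,-1\}.\tag{8}$$

In every term of (8), the own coordinate of $f_k$ is frozen at zero. Each map $\eta\mapsto f_k(\eta_{[T]})$ is therefore nondecreasing in all coordinates. Define
$$\Gamma(c)=\sum_k\ \sum_{T\subseteq S\subseteq\mathcal N_k\setminus\{k\}}f_k(c\mathbf 1_T).$$
This function is nondecreasing, vanishes at $0$, and has at most $N3^\Delta$ terms. If $a=\min_i\eta_i$ and $b=\max_i\eta_i$, then
$$0\le f_k(\eta_{[T]})-f_k(a\mathbf 1_T)\le f_k(b\mathbf 1_T)-f_k(a\mathbf 1_T).$$
Since $\Phi(a\mathbf 1)=0$, (8) implies (5).

By Lebesgue's theorem, $\Gamma$ has a finite derivative almost everywhere. At such a point $c$, (5) gives (6) for any $K>2\Gamma'(c)$ and a small enough $\rho$. Finally, $\int_0^1\Gamma'\le\Gamma(1)-\Gamma(0)$, so $\Gamma'(c)\le N3^\Delta M$ for some $c\in(0,1)$. ∎

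Inside each side of the cut, the tracker may still be discontinuous. The following lemma is all we need to know about that part.

**Lemma 3.** *An order-preserving tracker satisfies $(\eta-c\mathbf 1)^Tf(\eta)\le0$ for all $\eta$ and $c$.*

*Proof.* Fix a level $s$. Let $S=\{i:\eta_i>s\}$ and $\eta'_i=\max\{\eta_i,s\}$. Order preservation gives $f_i(\eta)\le f_i(\eta')$ for $i\in S$, and $f_i(\eta')\ge f_i(s\mathbf 1)=0$ for $i\notin S$. Hence
$$\sum_{i\in S}f_i(\eta)\le\sum_{i\in S}f_i(\eta')=-\sum_{i\notin S}f_i(\eta')\le0 .$$
Integrate over $s\ge\min_i\eta_i$ and use $\sum_if_i=0$. ∎

We now define the *test games*. Let $1\le|C|\le N/2$, $B>0$ and $c\in\mathbb R$, and let $\chi=\mathbf 1_C$. Each $\Omega_i$ is an interval of length one containing $c$, each $\varphi_i$ is the identity, and
$$\vartheta_i(x_i,\sigma)=B\Big[\Big(\frac38+\frac{\chi_i}{2N}\Big)(x_i-c)^2-\chi_i(x_i-c)(\sigma-c)\Big].\tag{9}$$
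Then $G_i=B\big[\frac34(x_i-c)-\chi_i(\eta_i-c)\big]$.

For $z\in\mathbb R^N$, let $a$ and $b$ be the norms of its parts on $C$ and off $C$. We have
$$\tfrac1N(\mathbf 1_C^Tz)(\mathbf 1^Tz)\le\tfrac12a^2+\tfrac12ab\le\tfrac58\|z\|^2 .$$
So the game is adm��issible with $\mu=B/8$, $\kappa_1=3B/4$, $\kappa_2=B$ and $\kappa_3=1$. Its equilibrium is $x^*=c\mathbf 1$, and $\kappa/\mu=14$ for all $N$ and $B$.

**Theorem 3.** *Let $C$ be a one-way cut with $|C|\le N/2$, and let $f$ be an order-preserving tracker. Put $q=\alpha B$, and suppose that*
$$256\,N3^\Delta M<\frac{q^2}{q+16}.\tag{10}$$
*Then there is $c\in(0,1)$ such that the equilibrium of (1) is unstable in the game (9) with $\Omega_i=[c,c+1]$. More precisely, there are initial states with $\theta(0)=0$ and $x(0)$ arbitrarily close to $x^*$ from which every solution leaves a fixed neighborhood of $x^*$.*

*Proof.* Let $A=1+16/q$ and $K=q/(128A)$. By (10), $K>2N3^\Delta M$, so Theorem 2 supplies $c$ and $\rho$ satisfying (6). Define
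$$X=\sum_{i\in C}(x_i-c),\qquad\Theta=\sum_{i\in C}\theta_i,\qquad\xi=\eta-c\mathbf 1,\qquad X_0=\min\Big\{\frac\rho{2A},\frac1{1+2Aq}\Big\}.$$

Start with $\theta=0$, one player of $C$ at $c+\varepsilon$, and all others at $c$, where $0<\varepsilon<X_0$. The players outside $C$ remain at $c$. The projection ensures $\dot x_i\ge-(x_i-c)$, and hence $|\dot x_i|\le\dot x_i+2(x_i-c)$. Lemma 3 now gives
$$\frac d{dt}\|\xi\|\le\|\dot x\|\le\dot X+2X.\tag{11}$$

Consider the maximal initial interval on which
$$X<X_0,\qquad|\Theta|<X/8,\qquad\|\xi\|<2AX.\tag{12}$$
On it, every $i\in C$ satisfies $x_i-\alpha G_i\le c+X+q\|\xi\|\le c+1$. The projection can therefore only increase its argument. Since $\sum_{i\in C}\xi_i=X+\Theta$,
$$\dot X\ge-\alpha\sum_{i\in C}G_i=q\Big(\frac X4+\Theta\Big)\ge\frac q8X .$$
It follows that $\int_0^tX\le8X(t)/q$.

Integrating (11), with $\|\xi(0)\|=X(0)$, gives $\|\xi\|\le AX$. Then (6) gives
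$$|\Theta(t)|\le KA\int_0^tX\le\frac{8KA}qX(t)=\frac{X(t)}{16}.$$
Thus the last two inequalities in (12) cannot be the first to fail. Hence $X$ grows exponentially until it reaches $X_0$, which does not depend on $\varepsilon$. ∎

We can now state the characterization.

**Theorem 4.** *For every digraph $\mathcal G$ and every $\alpha>0$, the following are equivalent.*

1. *$\mathcal G$ is reciprocally connected.*
2. *Some order-preserving tracker on $\mathcal G$ is universal for $\alpha$.*
3. *Some order-preserving tracker on $\mathcal G$ is exact.*
4. *Some bounded, relative, order-preserving tracker on $\mathcal G$ achieves $y(t)\to0$ for all constant signals.*

*Proof.* If statement 1 holds, tracker (3) has the other three properties by Theorem 1. Otherwise, let $C$ be a one-way cut with $|C|\le N/2$, and let $f$ be order-preserving.

Theorem 3 with a large $B$ rules out statement 2.

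For statement 3, choose $c$ as in (6). Let $p=\mathbf 1_C-\frac{|C|}N\mathbf 1$ and $r(t)=c\mathbf 1+p\sin t$. These signals are $1$-Lipschitz and have average $c$. Suppose merely that $y(t)\to0$. Then (6) implies that $\Theta=\mathbf 1_C^T\theta$ satisfies $\Theta(t+\pi)-\Theta(t)\to0$. But $\Theta(t)=o(1)-(\mathbf 1_C^Tp)\sin t$ with $\mathbf 1_C^Tp>0$, a contradiction.

For statement 4, suppose that $f$ is also bounded and relative. Apply (5) to $\eta+c\mathbf 1$ and let $c\to\infty$. The right-hand side tends to zero, because $\Gamma$ is bounded and monotone. Hence $\sum_{i\in C}f_i\equiv0$. For the constant signal $r=p$ and $\theta(0)=0$, the quantity $\mathbf 1_C^Ty$ then stays equal to $\mathbf 1_C^Tp>0$. ∎

**Remark 1.** The effort of the linear tracker is $\beta$ times the largest weighted in-degree, and (2) implies $\beta\lambda_2>\alpha\kappa_2\kappa_3$. Theorem 3 shows that a restriction of this form does not come from linearity. On a graph with a one-way cut, once $\alpha\kappa_2\kappa_3\ge16$, an order-preserving tracker that stabilizes all the corresponding test games must have
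$$M\ge\frac{\alpha\kappa_2\kappa_3}{512\,N3^\Delta}.$$
We have not optimized the dependence on the graph.

**Remark 2.** If $\mathcal G$ has no two-way link, every singleton is a one-way cut. For almost every $c$, (6) then bounds $\|\dot\theta\|$ by a constant times $\|\eta-c\mathbf 1\|$ near $c\mathbf 1$. For constant signals with average $c$, a nonzero error of an order-preserving tracker thus decays at most exponentially. On such graphs, exponential tracking cannot be upgraded to finite-time tracking within this class.

### 4.3 Analysis of relative trackers

Tracker (4) escapes Theorem 4 by giving up order preservation. The next result shows that the triangles it uses are essential.

**Theorem 5.** *Suppose that $\mathcal G$ has no two-way link and no transitive triangle. Let $f$ be any relative tracker.*

1. *There are constants $\ell_i$ with $|\ell_i|\le M$ such that $f_i(\eta)+\ell_i\eta_i$ does not depend on $\eta_i$.*
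2. *If all solutions for constant signals exist on $[0,t]$, then one of them has $\|y(0)\|\le1$ and $\|y(t)\|\ge e^{-2Mt}$. Hence $f$ is not exact.*
3. *If $\alpha B>4NM$, the equilibrium of (1) is unstable in the game (9) with $C=\{1\}$, $c=0$ and $\Omega_i=[-\frac12,\frac12]$. Hence $f$ is not universal.*

*Proof.* (1) Let $S\subseteq\mathcal N_i$ contain $i$ and another player $j$. Suppose that a player $k\ne i$ also observes all of $S$. If $k=j$, there is a two-way link, and otherwise there is a transitive triangle. So $i$ is the only observer of $S$, and the zero-sum condition gives $D_Sf_i=0$.

By Lemma 2,
$$f_i(\eta)=a_i(\eta_i)+b_i(\eta),\qquad a_i(s)=f_i(s\mathbf 1_{\{i\}}),\quad b_i(\eta)=f_i(\eta_{[\mathcal V\setminus\{i\}]}).$$
Translating $s\mathbf 1_{\{i\}}$ by $c\mathbf 1$ gives $a_i(s+c)+b_i(c\mathbf 1)=a_i(s)$. Taking $s=0$ gives $b_i(c\mathbf 1)=-a_i(c)$. Thus $a_i$ is additive. Being locally bounded, it is linear. Write $a_i(s)=-\ell_is$, so that $|\ell_i|=|a_i(1)|\le M$.

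(2) By part 1, $f$ has constant distributional divergence $-\ell$, where $\ell=\sum_i\ell_i\le NM$. Apply Lemma 1 to $\dot\eta=f(\eta)$ and the cylinder
$$Z_0=\{\eta:\|y\|\le1,\ |\mathbf 1^T\eta|\le1\},\qquad y=\eta-\tfrac1N(\mathbf 1^T\eta)\mathbf 1 .$$
The sum $\mathbf 1^T\eta$ is conserved. If $R$ is the maximum of $\|y\|$ on $Z_t$, comparing volumes gives $R^{N-1}\ge e^{-\ell t}$. Hence $R\ge e^{-2Mt}$.

(3) The set where $x_2=\dots=x_N=0$ is invariant, and on it $x_1=\mathbf 1^T\eta$. Near the equilibrium the projection is inactive. On this set, (1) is therefore locally equivalent to
$$\dot\eta=f(\eta)+\alpha B\Big(\eta_1-\frac34\mathbf 1^T\eta\Big)\mathbf 1_{\{1\}} .$$
This field has constant divergence $\alpha B/4-\ell>0$. If the equilibrium were stable, all solutions from a small ball would remain in a fixed bounded set forever. This contradicts Lemma 1 for large $t$. ∎

**Corollary 1.** *On the directed cycle with $N\ge3$, every relative tracker has the form $f_i(\eta)=\beta(\eta_{i-1}-\eta_i)$ for some $\beta\in\mathbb R$.*

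*Proof.* Theorem 5(1) and $f(c\mathbf 1)=0$ give $f_i=\ell_i(\eta_{i-1}-\eta_i)$. The zero-sum condition forces all $\ell_i$ to be equal. ∎

For a nonempty set $H\subseteq\mathbb Z_N\setminus\{0\}$, the *circulant digraph* of $H$ has the links $i-s\to i$ for $i\in\mathbb Z_N$ and $s\in H$. With unit weights it is weight-balanced, and it is strongly connected when $N$ is prime.

**Theorem 6.** *Let $N$ be prime and $\alpha>0$. For the circulant digraph of $H$, the following are equivalent.*

1. *There are $s,s'\in H$, possibly equal, with $s+s'\in H\cup\{0\}$.*
2. *Some relative tracker is exact.*
3. *Some relative tracker is universal for $\alpha$.*

*Proof.* Statement 1 says precisely that the graph contains a two-way link or a transitive triangle. If it fails, Theorem 5 rules out statements 2 and 3.

Suppose that it holds. Give the number $k$ to the player $ks'\in\mathbb Z_N$, for $k=1,\dots,N$. Let the guide of each player $i\ne0$ be $i-s$. The successor $i+s'$ hears $i$, and it either hears $i-s$ or is equal to it. Since $N$ is prime, repeated subtraction of $s$ leads to the player $0$, whose number is $N$. This is a relay ordering, and Theorem 1 applies. ∎

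## 5 Numerical Example

All values in this section are computed directly from the formulas. Take $N=7$ and the circulant digraphs
$$\mathcal G^+:\ H=\{1,2\},\qquad\qquad\mathcal G^-:\ H=\{1,-2\},$$
with unit weights. They are two orientations of the same undirected graph. They have the same matrix $L+L^T$, with
$$\lambda_2=2-\cos\tfrac{2\pi}7-\cos\tfrac{4\pi}7\approx1.60 .$$
Condition (2) therefore cannot tell them apart. Neither has a two-way link, so by Theorem 4 neither has a universal order-preserving tracker.

For $\mathcal G^-$, the sums of two elements of $H$ are $2$, $-1$ and $-4$. None lies in $H\cup\{0\}$ modulo $7$. By Theorem 5, a relative tracker of effort $M$ is unstable on a test game as soon as $\alpha B>28M$.

For $\mathcal G^+$, we have $1+1\in H$. Use (4) with $g(1)=7$ and $g(k)=k-1$ for $2\le k\le6$. The general gains in (4) are very conservative here, and we can take
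$$(\beta_1,\dots,\beta_6)=(5,10,15,20,25,2).$$

To check this, suppose that $e_1=\dots=e_{k-1}=0$. Then $\eta_j=\eta_7$ for $j<k$, and
$$\dot e_k=k\dot\eta_7-u_k-\sum_{j\le k}\dot r_j,\qquad\dot\eta_7=-u_6+\dot r_7 .$$
For $k\le5$, this gives $\frac d{dt}|e_k|\le-5k+3k+k=-k$ while $e_k\ne0$. For $k=6$, it gives $\frac d{dt}|e_6|\le-14+12=-2$ while $e_6\ne0$. The tracker is thus exact. By Theorem 1, algorithm (1) with these gains converges exponentially on $\mathcal G^+$ for every admissible game and every step size.

## 6 Conclusions

We have examined when a nonlinear tracker with one state per player can free the algorithm of [1] from its game-dependent parameter condition, for games with a common speed bound. For order-preserving trackers, this is possible exactly on reciprocally connected graphs. For relative trackers, a two-way link or a transitive triangle is necessary, and on circulant digraphs of prime order it is sufficient.

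The lower bounds on (1) establish instability of the equilibrium. They do not exclude a return to it after an excursion, and they do not cover trackers with additional states or relayed messages. Without order preservation, a characterization for arbitrary digraphs remains open.
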